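\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\DeclareMathOperator{\sinc}{sinc}

\title[Exact Decimation of One-Bit Quantization]{Exact Decimation of One-Bit Sigma-Delta Quantization with Block Size Polynomial in the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Decimation replaces a $\Sigma\Delta$ stream by one word for each block of $\rho$ samples. Its known error bounds are proportional to the size of the state variable. In the worst case this size is at least $(cr)^r$ for one-bit schemes of order $r$, while it is at most $1$ for the ideal quantizer with $2^r$ levels. We show that the gap can be closed at the output of the decimator. If the samples are bounded by $\mu<1$ and $\rho\geq C_\mu r^3\log^4r$, there is a stable one-bit scheme with finite look-ahead whose adapted decimation is identical to that of the ideal quantizer. For large prime $r$ this is impossible when $3\leq\rho\leq r(r-2)$. For $\rho\geq C_\mu r\log^2r$, a causal one-bit scheme still reduces the factor $(cr)^r$ to $(C_\mu\log^2r)^r$. Finally, when $\rho\to\infty$ and $\rho/r\to0$, exact agreement requires $(1+o(1))r\log_2\rho$ bits per block, which is asymptotically the length of one decimated word, and a causal scheme attains this.
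\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
An analog-to-digital (A/D) converter replaces real samples $y_n$ by letters $q_n$ of a finite alphabet. Pulse code modulation (PCM) rounds each sample separately and needs a fine alphabet. $\Sigma\Delta$ quantization can work with the two letters $\pm1$, and compensates by oversampling. A scheme of order $r$ produces
\begin{equation}\label{sd}
y-q=\Delta^ru,\qquad (\Delta u)_n=u_n-u_{n-1},
\end{equation}
with a bounded state variable $u$. A bandlimited function that is oversampled by a factor $\lambda$ can then be recovered with error at most $\|u\|_\infty(C/\lambda)^r$.

Daubechies and DeVore \cite{DD} constructed stable one-bit schemes of every order. G\"unt\"urk \cite{G} obtained $\|u\|_\infty\leq(Cr)^r$, which gives exponential accuracy when $r$ is proportional to $\lambda$. This growth cannot be improved beyond the value of $C$, since the error would otherwise violate the entropy bound for bandlimited functions \cite{G,CGKSY}. With $2^r$ letters at the same spacing, on the other hand, the greedy rule gives $\|u\|_\infty\leq1$. We call this rule the \emph{ideal quantizer}.

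\subsection{Motivation}
Before it is stored, a $\Sigma\Delta$ stream is decimated: it is averaged $r$ times over $\rho$ consecutive samples, and every $\rho$-th value is kept. For a one-bit stream the result is one word of about $r\log_2\rho$ bits per block. Daubechies and Saab \cite{DS} analyzed this process for bandlimited functions. Lin \cite{L1,L2} carried it over to finite frames, where his \emph{adapted decimation} treats all orders.

In these works the error is proportional to $\|u\|_\infty\rho^{-r}$. For a one-bit stream, therefore, nothing is guaranteed about roughly the last $r\log_2r$ bits of each word. This is a fixed fraction of the word when $\rho$ is a power of $r$, and almost the whole word when $\rho=r^{1+o(1)}$. In PCM every stored bit is significant. Is this loss the price of using two letters?

The error analysis in \cite{L2} suggests that it need not be. Adapted decimation sees the state only at the times $\rho,2\rho,\dots$, and the entropy obstruction concerns the supremum over all times. So one may try to let the state grow inside each block and bring it back at the end. The difficulty is arithmetic. At the end of each block, a signed sum of large binomial coefficients must equal one prescribed integer, and the quantizer must remain stable afterwards.

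\subsection{Results and Outline}
Throughout, the samples are bounded by a fixed $\mu\in(0,1)$, and $r,\rho\geq2$. Our main result, Theorem \ref{main}, shows that for $\rho\geq C_\mu r^3\log^4r$ a stable one-bit scheme with finite look-ahead gives exactly the same decimated words as the ideal quantizer. No smoothness of the samples is assumed, so the theorem applies to every finite frame. For the same block sizes we deduce that the range of the decimator has no holes away from its boundary, and that the decimated output of a one-bit stream can be perfectly dithered.

Theorem \ref{short} gives causal schemes for shorter blocks, and Theorem \ref{lower} gives lower bounds. Together they determine the bit rate of exact decimation asymptotically when $\rho\to\infty$ and $\rho/r\to0$. For one bit and prime $r$, the block size from which exact decimation is always possible lies between the orders $r^2$ and $r^3\log^4r$. We do not determine the exponent.

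Section \ref{prelim} contains preliminaries and prior works. The results are stated in Section \ref{contri} and proved in Section \ref{proofs}.

\section{Preliminaries on Finite Frame Quantization}\label{prelim}

\subsection{$\Sigma\Delta$ Quantization on Finite Frames}
Let $E\in\RR^{m\times k}$ be the analysis operator of a frame, and let $y=Ex$ be the samples of $x\in\RR^k$. We normalize the mid-rise alphabet of length $2L$ to be
\[
\mathscr{A}_L=\{\pm1,\pm3,\dots,\pm(2L-1)\}.
\]
Complex samples are handled by quantizing the real and imaginary parts separately.

Vectors are indexed from $1$ and vanish at indices $n\leq0$. Then $\Delta$ is invertible, and
\begin{equation}\label{at}
(\Delta^{-r}y)_n=\sum_{t\geq0}a_ty_{n-t},\qquad a_t=\binom{t+r-1}{r-1}.
\end{equation}
Each $q$ determines a state $u$ through \eqref{sd}. A scheme is \emph{stable} if $\|u\|_\infty$ is bounded independently of $m$ and of $y\in[-\mu,\mu]^m$. It is \emph{causal} if $q_n$ depends only on $y_1,\dots,y_n$.

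All letters are odd. Hence, whatever the scheme,
\begin{equation}\label{class}
u_n\in\mathscr{C}_n(y):=\big(\Delta^{-r}(y-\mathbf{1})\big)_n+2\ZZ,
\end{equation}
where $\mathbf{1}=(1,\dots,1)$.

\begin{definition}[Ideal Quantizer]
The ideal quantizer chooses at each time the odd integer that puts the state in $[-1,1)$. We write $w$ for its output and $v$ for its state.
\end{definition}

Thus $v_n$ is an element of least modulus in $\mathscr{C}_n(y)$, and no scheme has a smaller state at any time. Since $|w_n|\leq\mu+2^r$, the ideal quantizer uses at most $2^r$ letters.

\subsection{Noise Shaping Schemes}\label{ns}
Let $V$ be a lower-triangular matrix with unit diagonal, and let $H=\Delta^rV$. A noise shaping scheme with transfer matrix $H$ computes
\begin{equation}\label{loop}
\tilde y_n=y_n-\sum_{l<n}H_{n,l}e_l,\qquad e_n=\tilde y_n-q_n,
\end{equation}
with some rule for choosing $q_n$. Then $y-q=He$, so that $u=Ve$. We shall choose $V$ so that most entries in the rows $\rho,2\rho,\dots$ vanish.

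\subsection{Perspective and Prior Works}
\subsubsection{Quantization and Decimation}
$\Sigma\Delta$ quantization of finite frames was introduced in \cite{BPY}. General transfer matrices are discussed in \cite{CG,CGKSY}, and the filters of \cite{G} were optimized in \cite{DGK}. Decimation by integrators and differences goes back to \cite{H,C}. Besides the deterministic analyses in \cite{DS,L1,L2}, Iwen and Saab \cite{IS} studied random encoders of the integrated stream. These four papers take a stable quantizer as given. Here the decimator is given, and the quantizer is designed for it.

\subsubsection{Dither}
Triangular dither makes the mean and variance of the rounding error of a uniform quantizer independent of the input \cite{GS}. Lipshitz and Vanderkooy \cite{LV} pointed out that such dither overloads a conventional one-bit loop. Corollary \ref{frames}(c) obtains the same property for one-bit streams at the output of the decimator.

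\subsubsection{Sign Patterns with Vanishing Moments}
Sequences of signs with vanishing moments are known as spectral-null codes. See \cite{FL} for their asymptotic number at fixed order, and \cite{BGPW} for small orders. When zero entries are allowed, the pigeonhole principle gives patterns of length $O(r^2\log r)$ with $r$ vanishing moments \cite{BP,BEK}. Lemma \ref{imitate} is a version of this argument for random supports. Setting aside flexible pieces that later remove a remainder is the absorbing method of combinatorics \cite{RRS}.

\subsection{Notation}
\begin{itemize}
\item $\rho$: the block size. We assume $m=\eta\rho$ with $\eta\in\NN$.
\item $D_\rho$: the sub-sampling operator, $(D_\rho u)_j=u_{j\rho}$.
\item $M^\dagger=(M^\ast M)^{-1}M^\ast$, and $\|M\|_{\infty,2}=\sup_{\|c\|_\infty\leq1}\|Mc\|_2$.
\item $h_j$: the coefficient of $z^j$ in a polynomial $h$. Also $\|h\|_1=\sum_j|h_j|$.
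\item $\sinc t=(\sin t)/t$, and $\log$ is the natural logarithm.
\item $C_\mu$: a constant depending only on $\mu$, which may change between statements.
\end{itemize}

\section{Contributions}\label{contri}

\subsection{Past Result: Adapted Decimation}
We use the form of Lin's operator given by \cite[Lemma 4.1]{L2}.

\begin{definition}[Adapted Decimation]
The adapted decimation operator is
\[
A_r=\rho^{-r}\Delta^rD_\rho\Delta^{-r}\in\RR^{\eta\times m}.
\]
\end{definition}

Equivalently, $\rho^r(A_rq)_j$ is the coefficient of $z^{j\rho}$ in
\begin{equation}\label{cic}
(1+z+\dots+z^{\rho-1})^r\sum_nq_nz^n.
\end{equation}
For $q\in\{\pm1\}^m$, each entry of $A_rq$ therefore takes at most $\rho^r+1$ values. By \eqref{sd},
\begin{equation}\label{decerr}
A_r(y-q)=\rho^{-r}\Delta^rD_\rho u.
\end{equation}
If $A_rE$ is injective, the dual frame $F=(A_rE)^\dagger A_r$ satisfies
\begin{equation}\label{err}
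x-Fq=\Theta D_\rho u,\qquad\Theta:=\rho^{-r}(A_rE)^\dagger\Delta^r.
\end{equation}
Lin \cite{L2} estimated $\Theta$ for a class of unitarily generated frames with $\eta\geq3rk$. He obtained $\|x-Fq\|_2\leq C\|u\|_\infty\rho^{-r}$, where $C$ does not depend on $\rho$ when $\eta$ is fixed.

\subsection{Main Result: Exact Decimation}
\begin{definition}[Exactness]
A vector $q$ of odd integers is \emph{exact} for $y$ if $A_rq=A_rw$. By \eqref{class} and \eqref{decerr}, this holds if and only if $u_{j\rho}\in[-1,1)$ for $1\leq j\leq\eta$.
\end{definition}

\begin{theorem}[Exact Decimation with One Bit]\label{main}
Given $\mu\in(0,1)$, there is $C_\mu$ with the following property. Suppose
\begin{itemize}
\item $r\geq2$, $\rho\geq\rho_0:=C_\mu r^3\log^4r$, and $\rho\mid m$,
\item $y\in[-\mu,\mu]^m$, and
\item $\tau_j\in\mathscr{C}_{j\rho}(y)$ and $|\tau_j|\leq3$ for $1\leq j\leq\eta$.
\end{itemize}
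Then one can choose $q\in\{\pm1\}^m$ so that the following hold.
\begin{itemize}
\item[(a)] {\bf Exactness:} $u_{j\rho}=\tau_j$ for every $j$. In particular, the choice $\tau_j=v_{j\rho}$ gives $A_rq=A_rw$.
\item[(b)] {\bf Stability:} $\|u\|_\infty$ is bounded in terms of $r$ and $\mu$ alone.
\item[(c)] {\bf Finite look-ahead:} $q_n$ depends only on the $y_l$ with $l\leq n+\rho_0$ and the $\tau_j$ with $j\rho\leq n+\rho_0$.
\end{itemize}
\end{theorem}

The scheme uses a table of sign patterns that depends only on $r$ and $\mu$. The table has size polynomial in $r$. We obtain it by counting and do not give an efficient way to find it.

\begin{corollary}\label{frames}
Let $\rho\geq\rho_0$ and $\rho\mid m$. In (b) and (c), let $E\in\RR^{m\times k}$ be any matrix with $A_rE$ injective, and let $\|Ex\|_\infty\leq\mu$.
\begin{itemize}
\item[(a)] {\bf Range of decimation:} With $\mathscr{L}=A_r(2\ZZ+1)^m$,
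\[
\mathscr{L}\cap A_r[-\mu,\mu]^m\ \subset\ A_r\{\pm1\}^m\ \subset\ \mathscr{L}\cap A_r[-1,1]^m.
\]
\item[(b)] {\bf Error estimate:} The exact one-bit scheme satisfies $\|x-Fq\|_2\leq\|\Theta\|_{\infty,2}$. If $A_rEx\in\mathscr{L}$, then $Fq=x$.
\item[(c)] {\bf Perfect dither:} There is a randomized one-bit scheme such that, for every such $x$,
\[
\EE\,Fq=x,\qquad\EE\,(x-Fq)(x-Fq)^\ast=\Theta\Theta^\ast.
\]
The decoder does not need to know the random choices.
\end{itemize}
\end{corollary}

\begin{remark}
For complex samples and the alphabet $\{\pm1\pm\imath\}$, we get $\|D_\rho u\|_\infty\leq\sqrt2$. The proof in \cite{L2} uses the state only through $D_\rho u$. So for $\rho\geq\rho_0$ and $\|y\|_\infty\leq\mu$, our scheme allows the factor $\|u\|_\infty$ there to be replaced by $\sqrt2$.
\end{remark}

\subsection{Shorter Blocks and Lower Bounds}
\begin{theorem}[Causal Schemes]\label{short}
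Let $\mu\in(0,1)$ and $r\geq2$, and consider inputs $y\in[-\mu,\mu]^m$ with $\rho\mid m$.
\begin{itemize}
\item[(a)] {\bf One bit:} If $\rho\geq C_\mu r\log^2r$, there is a stable causal one-bit scheme with $\|D_\rho u\|_\infty\leq(C_\mu\log^2r)^r$.
\item[(b)] {\bf Every block size:} For every $\rho\geq2$, there is a stable causal scheme that is exact for all these inputs and uses an alphabet of length $2L\leq2r\rho^2(8\rho)^{r/\rho}$.
\end{itemize}
\end{theorem}

\begin{theorem}[Lower Bounds]\label{lower}
Let $\mu\in(0,1)$ and $r,\rho\geq2$.
\begin{itemize}
\item[(a)] {\bf Volume obstruction:} Suppose that for every multiple $m$ of $\rho$ and every $y\in[-\mu,\mu]^m$, some $q\in\mathscr{A}_L^m$ has $\|D_\rho u\|_\infty\leq B$. Then
\[
(2L)^\rho B\geq\mu\rho^{-1/2}(\rho/\pi)^r.
\]
\item[(b)] {\bf Arithmetic obstruction:} Let $r\geq2/\mu$ be prime and $\rho\geq3$. If every $y\in[-\mu,\mu]^\rho$ has an exact $q\in\mathscr{A}_L^\rho$, then
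\[
(2L-1)\lceil\rho/r\rceil\geq r-1.
\]
For one bit, this forces $\rho>r(r-2)$.
\end{itemize}
\end{theorem}

\begin{corollary}[Bit Rate of Exact Decimation]\label{rate}
Fix $\mu\in(0,1)$. Let $L$ be the least integer such that every $y\in[-\mu,\mu]^m$, for every multiple $m$ of $\rho$, has an exact $q\in\mathscr{A}_L^m$. If $\rho\to\infty$ and $\rho/r\to0$, the number of bits per block satisfies
\[
\rho\log_2(2L)=(1+o(1))\,r\log_2\rho.
\]
\end{corollary}

The ideal quantizer spends $r\rho$ bits per block to produce the same words.

\begin{remark}[Error Decay with Respect to the Bit Rate]
By \eqref{decerr}, the scheme of Theorem \ref{short}(a) has
\[
\|A_r(y-q)\|_\infty\leq\rho^{-(1-o(1))r}\qquad(\rho\to\infty),
\]
uniformly over the admissible $r$. Thus all but a vanishing fraction of the stored bits are significant, even when $r$ is of order $\rho/\log^2\rho$. This range of $\rho$ is within one logarithmic factor of the volume obstruction. Indeed, for $r\leq\rho\leq\frac12r\log_2r$, Theorem \ref{lower}(a) forces $B\geq r^{(1/2-o(1))r}$ for one bit.

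These results concern a given decimator and the words it stores. They do not improve the exponential rates of \cite{G,DGK} with respect to the oversampling ratio.
\end{remark}

\section{Proof of Main Results}\label{proofs}

\subsection{Roadmap of the Proof}
Theorem \ref{main} is proved by two passes over the samples. The first pass is a stable one-bit scheme whose state at the end of a block depends only on the last $O(r\log^2r)$ rounding errors. It leaves a sparse set of positions at prescribed values. Its filter is constructed in Section \ref{sec:filter}.

The prescribed positions form \emph{switches}. Reversing all signs of a switch changes the state at the end of one block by $\pm2a_t$, and changes it at the end of no other block. We construct the switches in Section \ref{sec:switch}. The second pass, in Section \ref{sec:main}, uses them to remove the remaining error.

For shorter blocks the filter is longer than a block, and it must vanish at many block ends at once. Section \ref{sec:outer} provides filters that tolerate multiplication by a sine, and Section \ref{sec:short} deduces Theorem \ref{short}. The lower bounds and the corollaries come last.

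\subsection{The Filter for the First Pass}\label{sec:filter}
In Sections \ref{sec:filter}--\ref{sec:main} we put $\epsilon=(1-\mu)/10$. The next lemma averages dilations of the filter of G\"unt\"urk \cite{G}.

\begin{lemma}\label{filter}
Let $K=\lceil6/\epsilon\rceil$ and $J\in\NN$. There is a real polynomial $h=(1-z)^rg$ with $h_0=1$ and degree at most $\ell:=KJr^2$ such that
\[
\sum_{j\geq1}|h_j|\leq1+\epsilon,\qquad\max_{j\geq1}|h_j|\leq\frac2J,\qquad\|\tilde h\|_1\leq20Jr\log r,
\]
where $\tilde h=(1-z)^rzg'$.
\end{lemma}

\begin{proof}
For $0\leq i<r$, let $n_i=1+Ki^2$ and $d_i=\prod_{l\neq i}n_l/(n_l-n_i)$. By Lagrange interpolation, $P(0)=\sum_id_iP(n_i)$ whenever $\deg P<r$. Hence $f(z)=1-\sum_id_iz^{n_i}$ is divisible by $(1-z)^r$. Evaluating the products gives
\[
d_0=\prod_{l=1}^{r-1}\Big(1+\frac1{Kl^2}\Big),\qquad
d_i=(-1)^i\,\frac{2d_0}{n_i}\,\frac{(r-1)!^2}{(r-1-i)!\,(r-1+i)!}\quad(i\geq1).
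\]
The last fraction is at most $1$ and decreases with $i$. Therefore
\[
\sum_i|d_i|\leq d_0\Big(1+\frac{\pi^2}{3K}\Big)\leq e^{5/K}\leq1+\epsilon,
\qquad\|zf'\|_1\leq2d_0r\leq3r.
\]
For $n_{i-1}\leq j<n_i$, the coefficient of $z^j$ in $f/(1-z)$ is the alternating sum $\sum_{l\geq i}d_l$. Its modulus is at most $|d_i|\leq2d_0/(Ki^2)$, and there are at most $2Ki$ such $j$. Since $d_0\leq1.1$,
\[
\|f/(1-z)\|_1\leq1+4.4(1+\log r).
\]

Now set $h(z)=\frac1J\sum_{a=1}^Jf(z^a)$. It is divisible by $(1-z)^r$ and satisfies the first bound. For a fixed $j\geq1$, each $d_i$ contributes to $h_j$ for at most one value of $a$, which gives the second bound. Finally,
\[
\tilde h=zh'+\frac{rzh}{1-z}.
\]
Replacing $f(z)$ by $f(z^a)$ multiplies both $\|zf'\|_1$ and $\|f/(1-z)\|_1$ by $a$. Thus $\|\tilde h\|_1\leq Jr(8.4+4.4\log r)\leq20Jr\log r$.
\end{proof}

\subsection{Construction of the Switches}\label{sec:switch}
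We say that a finite set $W\subset\ZZ$ \emph{imitates} $n_0\in\ZZ$ if there are $c_n\in\{0,\pm1\}$, $n\in W$, with
\[
\sum_{n\in W}c_nP(n)=P(n_0)\qquad\text{whenever }\deg P<r.
\]
This property is invariant under translations and reflections, and it persists when $W$ is enlarged. A \emph{$p$-random} subset contains each point independently with probability $p$.

\begin{lemma}\label{imitate}
A $p$-random subset of $\{1,\dots,N\}$ fails to imitate $0$ with probability at most
\[
\frac{r^2\log_2(N+2)}{p(N+1)}.
\]
\end{lemma}

\begin{proof}
Denote this probability by $\phi(N)$, with $\phi(0)=1$. It is nonincreasing in $N$. Let $W$ be a $p$-random subset of $\{0,\dots,N\}$, and let $U$ be the set of those $n\in W$ that are not imitated by $W\cap(n,N]$. By translation invariance,
\[
\EE|U|=\sum_{n=0}^Np\,\phi(N-n)\geq p(N+1)\phi(N).
\]
Two distinct subsets of $U$ cannot have the same power sums of degrees $0,\dots,r-1$. Otherwise the least element of their symmetric difference would be imitated by the remaining elements of that difference. Each power sum takes at most $(N+2)^r$ values, so $2^{|U|}\leq(N+2)^{r^2}$. Comparing the two estimates proves the lemma.
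\end{proof}

Given $J$, set
\[
t_\ast=\lceil20Jr\log r/\epsilon\rceil,\qquad Z=\sum_{t<t_\ast}a_t.
\]
Let $t_1\leq\dots\leq t_M$ be the list in which each $t\in\{0,\dots,t_\ast-1\}$ appears $\lceil r/(t+1)\rceil+10$ times. Then
\[
11t_\ast\leq M\leq11t_\ast+r(1+\log t_\ast)\leq12t_\ast.
\]

\begin{lemma}\label{digits}
Let $S=\sum_{i=1}^Ma_{t_i}$. Then $S\geq11Z$, and every integer in $[0,S]$ equals $\sum_{i\in I}a_{t_i}$ for some $I\subset\{1,\dots,M\}$.
\end{lemma}

\begin{proof}
Each $t$ appears at least $11$ times, which gives the first claim. Since $a_{t+1}-a_t=\frac{r-1}{t+1}a_t$, the terms with $t_i<t$ add up to at least $a_t-a_0=a_t-1$. So each term exceeds the sum of its predecessors by at most $1$. The second claim follows by induction on the number of terms.
\end{proof}

In the next statement, $\Delta^{-r}$ acts on finitely supported sequences on $\ZZ$ by formula \eqref{at}.

\begin{proposition}\label{switch}
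There are integers $J\leq C_\mu\log r$ and $N\leq C_\mu r^3\log^4r$, and sequences $\gamma^{(1)},\dots,\gamma^{(M)}\in\{0,\pm1\}^\ZZ$ with pairwise disjoint supports in $[-2N,2N]$, such that:
\begin{itemize}
\item[(i)] $\Delta^{-r}\gamma^{(i)}$ vanishes outside $[-2N,2N]$ and equals $a_{t_i}$ at $0$;
\item[(ii)] if $R$ is the union of the supports and $h$ is the filter of Lemma \ref{filter}, then
\[
\sum_{j\geq1:\ n-j\in R}|h_j|\leq3\epsilon\qquad\text{for all }n\in\ZZ.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Leave $J$ free for the moment. Put $s=\lceil\log_2(8M)\rceil$ and $p=\epsilon/(sM)$. Let $N$ be the least positive integer for which the bound of Lemma \ref{imitate} is at most $1/4$. Then
\begin{equation}\label{N}
t_\ast\leq N\leq C_\mu Jr^3\log^3(Jr),
\end{equation}
with a constant independent of $J$.

Fix $t<t_\ast$, and let $W$ be a $p$-random subset of $[-2N,2N]\cap\ZZ$. Consider the two events
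\[
W\cap[-2N,-1]\text{ imitates }-t,\qquad W\cap[1,N]\text{ imitates }-t.
\]
The first has probability at least $3/4$, by Lemma \ref{imitate} applied to $[-t-N,-t-1]$. The second holds if $W\cap[-t+1,-t+N]$ imitates $-t$ and $W$ misses $[-t+1,0]$. Its probability is therefore at least $3/4-pt\geq1/2$.

Both events persist when $W$ is enlarged. An $sp$-random set can be coupled so as to contain the union of $s$ independent $p$-random sets. Hence, for an $sp$-random set, each event fails with probability at most $2^{-s}$.

Now color the integers of $[-2N,2N]$ independently. Each receives the color $i\in\{1,\dots,M\}$ with probability $sp=\epsilon/M$, and no color with probability $1-\epsilon$. Every color class is $sp$-random. So with probability at least $1-2M2^{-s}\geq3/4$, both the negative and the positive points of color $i$ imitate $-t_i$, for every $i$.

For $n\in\ZZ$, let $Y_n$ be the sum of $|h_j|$ over those $j\geq1$ for which $n-j$ is colored. We have $\EE Y_n\leq2\epsilon$ and $\sum_{j\geq1}h_j^2\leq4/J$. By Hoeffding's inequality, $Y_n>3\epsilon$ with probability at most $e^{-\epsilon^2J/2}$. At most $4N+\ell$ of the $Y_n$ can be nonzero, and this number is polynomial in $Jr$ by \eqref{N}. We may thus take $J=\lceil C_1\log r\rceil$, with $C_1$ depending only on $\mu$, so that
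\[
(4N+\ell)e^{-\epsilon^2J/2}\leq\tfrac14\qquad\text{for all }r\geq2.
\]
Then \eqref{N} gives the stated bound on $N$. Fix a coloring for which all the imitations exist and all $Y_n\leq3\epsilon$.

Let $c^-$ and $c^+$ be the coefficient sequences with which the negative and the positive points of color $i$ imitate $-t_i$. Set $\gamma^{(i)}=c^--c^+$. The supports are disjoint and consist of colored points, so (ii) holds.

The sequence $\gamma^{(i)}$ annihilates all polynomials of degree less than $r$, and $a_t$ is such a polynomial in $t$. By \eqref{at}, $\Delta^{-r}\gamma^{(i)}$ vanishes to the right of $2N$. It clearly vanishes to the left of $-2N$. At $0$ only $c^-$ contributes, so
\[
(\Delta^{-r}\gamma^{(i)})_0=\sum_{n<0}c^-_na_{-n}=a_{t_i}.
\]
This proves (i).
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{sec:main}
Take $J$, $N$, $\gamma^{(i)}$ and $R$ from Proposition \ref{switch}, and the corresponding $g$, $h$, $\tilde h$ and $\ell$ from Lemma \ref{filter}. Choose $C_\mu$ so that $\rho_0>4N+\ell$. We extend $y$ by zeros, work with infinite sequences, and keep the first $m$ letters at the end. This truncation does not affect $u_1,\dots,u_m$.

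The windows $j\rho+[-2N,2N]$, $j\geq1$, consist of positive numbers. They are more than $\ell$ apart, and each contains exactly one multiple of $\rho$. Call $n$ \emph{reserved} if $n\in j\rho+R$ for some $j\geq1$.

For $I\subset\{1,\dots,M\}$, put
\[
\gamma^I=\sum_{i\in I}\gamma^{(i)}-\sum_{i\notin I}\gamma^{(i)}.
\]
This sequence takes the values $\pm1$ on $R$, and
\begin{equation}\label{effect}
(\Delta^{-r}\gamma^I)_0=2\sum_{i\in I}a_{t_i}-S.
\end{equation}
By Lemma \ref{digits}, we can fix $I_0$ with $\sum_{i\in I_0}a_{t_i}=\lfloor S/2\rfloor$.

\subsubsection{The First Pass}
Let $t(n)\in\{0,\dots,\rho-1\}$ be defined by $\rho\mid n+t(n)$. Put $\zeta_n=1/t(n)$ if $t(n)\geq t_\ast$, and $\zeta_n=0$ otherwise. For $j\geq0$, define
\[
V_{n+j,n}=g_j(1-\zeta_nj),\qquad\text{so that}\qquad H_{n+j,n}=h_j-\zeta_n\tilde h_j.
\]
Run \eqref{loop} with the following output $q^0$. On each set $j\rho+R$, it is the translate of $\gamma^{I_0}$. Elsewhere $q^0_n$ is the sign of $\tilde y_n$, where the sign of $0$ is $1$.

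We claim that $|e_n|\leq3$ for reserved $n$, and $|e_n|\leq1$ otherwise. Suppose that this holds before time $n$. The indices $n-\ell,\dots,n-1$ meet at most one window. Hence Lemma \ref{filter} and Proposition \ref{switch}(ii) give
\[
|\tilde y_n|\leq\mu+(1+\epsilon)+2\cdot3\epsilon+\frac{3\|\tilde h\|_1}{t_\ast}\leq\mu+1+10\epsilon=2.
\]
The claim at time $n$ follows.

The state of this pass is $u^0=Ve$. It is bounded by $3\sum_j(1+j)|g_j|$, which depends only on $r$ and $\mu$.

Let $T$ be a positive multiple of $\rho$. Since $\deg g<\rho$, we have $t(T-j)=j$ whenever $g_j\neq0$. So $V_{T,T-j}$ equals $g_j$ for $j<t_\ast$ and vanishes for $j\geq t_\ast$. Moreover, $g=h/(1-z)^r$ and $a_j$ increases with $j$, so $|g_j|\leq\|h\|_1a_j\leq3a_j$. Therefore
\begin{equation}\label{remainder}
|u^0_T|\leq9Z.
\end{equation}

\subsubsection{The Second Pass}
Let $T=j\rho$ with $1\leq j\leq\eta$. Both $u^0_T$ and $\tau_j$ lie in $\mathscr{C}_T(y)$, so their difference is an even integer. Since $Z\geq3$, \eqref{remainder} shows that its modulus is at most $10Z\leq S-1$. Lemma \ref{digits} now provides $I_j$ with
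\[
\sum_{i\in I_j}a_{t_i}=\lfloor S/2\rfloor+\frac{u^0_T-\tau_j}2.
\]
Obtain $q$ from $q^0$ by replacing, for each such $j$, the translate of $\gamma^{I_0}$ on $j\rho+R$ by the translate of $\gamma^{I_j}$. All letters of $q$ are $\pm1$.

By Proposition \ref{switch}(i), each replacement changes the state only inside its own window. By \eqref{effect},
\[
u_T=u^0_T-2\Big(\sum_{i\in I_j}a_{t_i}-\lfloor S/2\rfloor\Big)=\tau_j.
\]
This proves (a). Inside a window the state changes by at most $2\sum_{t\leq4N}a_t$, which proves (b). Finally, the first pass is causal, and $I_j$ is chosen as a function of $u^0_{j\rho}-\tau_j$. It affects only letters with index at least $j\rho-2N$. This proves (c).\qed

\subsection{Filters for Short Blocks}\label{sec:outer}
We first construct a filter that remains small when its spectrum is shifted slightly. The use of an outer function follows the classical principle of minimum-phase noise shaping \cite{GC}.

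\begin{lemma}\label{outer}
Let $\nu\geq2$ be real, $\alpha=\pi/\nu$, and $\Gamma=(8\nu)^{r/\nu}$. There is a real polynomial $g$ with $g_0=1$ such that, for all $|\beta|\leq\alpha$, the polynomial
\[
h^\beta(z)=(1-z)^rg(e^{\imath\beta}z)
\]
has degree at most $2r\nu^2$ and satisfies $|h^\beta|\leq\Gamma$ on the unit circle.
\end{lemma}

\begin{proof}
Let $\psi$ be the outer function on the unit disk with $\psi(0)>0$ and
\[
|\psi(e^{\imath\theta})|=2\sin\big(\tfrac12\min(|\theta|+\alpha,\pi)\big),\qquad|\theta|\leq\pi.
\]
This modulus is even in $\theta$, so $\psi$ has real Taylor coefficients. It is at least $2/\nu$, so $|1/\psi|\leq\nu/2$ in the disk. For $|\beta|\leq\alpha$, the bounded analytic function $(1-z)/\psi(e^{\imath\beta}z)$ has modulus at most $1$ on the circle, and hence in the disk.

Write $\Lambda=\psi(0)$. Using $\int_0^\pi\log(2\sin\frac\theta2)\,d\theta=0$ and $\sin\frac\theta2\geq\frac\theta\pi$, we find
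\[
\log\Lambda=-\frac1\pi\int_0^\alpha\log\sin\frac\theta2\,d\theta\leq\frac{\log(e\nu)}\nu.
\]
Put $\kappa=e^{-1/\nu}$ and $G(z)=(\Lambda/\psi(\kappa z))^r$. On the unit circle we have $|1-\kappa z|^2\geq\kappa|1-z|^2$, and therefore
\[
|(1-z)^rG(e^{\imath\beta}z)|\leq\Lambda^re^{r/(2\nu)}.
\]
By Cauchy's estimate, $|G_j|\leq(\Lambda\nu/2)^r\kappa^j$. Let $g$ be the Taylor polynomial of $G$ of degree $\lceil(r+3)\nu\log\nu\rceil$. Since $\kappa/(1-\kappa)\leq\nu$, the omitted coefficients have total modulus at most $2^{-r}\Lambda^r\nu^{-2}$. Thus, on the circle,
\[
|h^\beta|\leq\Lambda^r\big(e^{r/(2\nu)}+\nu^{-2}\big)\leq\Lambda^re^{r/\nu}\leq\Gamma.
\]
The bound on the degree follows from $\log\nu\leq\nu/2$ and $r,\nu\geq2$.
\end{proof}

Put $\bar h_j=\frac1{2\alpha}\int_{-\alpha}^\alpha|h^\beta_j|\,d\beta$. Since $h^\beta_0=1$, Parseval's identity and the Cauchy--Schwarz inequality give
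\begin{equation}\label{l2}
\sum_{j\geq1}|h^\beta_j|^2\leq\Gamma^2-1,\qquad\sum_{j\geq1}\bar h_j^2\leq\Gamma^2-1.
\end{equation}

To use \eqref{l2} with one bit, we apply Spencer's hyperbolic cosine method \cite{S}, with weights that make the bound uniform in time.

\begin{lemma}\label{cosh}
Let $\ell\geq2$, and let $H$ be real and lower-triangular with unit diagonal. Suppose that $H_{n+j,n}=0$ for $j>\ell$, that $|H_{n+j,n}|\leq b_j$ for $1\leq j\leq\ell$, and that
\[
2\log(8\ell)\sum_{j=1}^\ell b_j^2\leq(1-\mu)^2.
\]
Then there is a deterministic causal choice of $q_n\in\{\pm1\}$ in \eqref{loop} with $\|e\|_\infty\leq2$ whenever $\|y\|_\infty\leq\mu$.
\end{lemma}

\begin{proof}
Let $\lambda=2\log(8\ell)/(1-\mu)$, and define increasing weights by
\[
\omega_1=1,\qquad\omega_{j+1}=\frac{\omega_je^{\lambda^2b_j^2/2}}{1-1/\ell}.
\]
The hypothesis gives $\omega:=\omega_{\ell+1}\leq4\cdot8\ell$. Set
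\[
s_{n,j}=\sum_{l\leq n}H_{n+j,l}e_l,\qquad\Psi_n=\sum_{j=1}^\ell\omega_j\cosh(\lambda s_{n,j}).
\]
At time $n$, choose the sign that minimizes $\Psi_n$. We show by induction that $\Psi_n\leq\ell\omega$, which is clear for $n=0$.

If $\Psi_n\leq\ell\omega$, then $e^{\lambda|s_{n,1}|}\leq2\ell\omega\leq(8\ell)^2$, so $|s_{n,1}|\leq1-\mu$. Hence $\tilde y_{n+1}=y_{n+1}-s_{n,1}$ lies in $[-1,1]$, and either sign gives $|e_{n+1}|\leq2$.

Consider a random sign with mean $\tilde y_{n+1}$. The resulting $e_{n+1}$ has mean zero and ranges in an interval of length $2$. By Hoeffding's lemma, $\EE\exp(te_{n+1})\leq e^{t^2/2}$ for all real $t$. Since $s_{n+1,j}=s_{n,j+1}+H_{n+1+j,n+1}e_{n+1}$ and $s_{n,\ell+1}=0$,
\[
\EE\Psi_{n+1}\leq\Big(1-\frac1\ell\Big)\sum_{j=1}^\ell\omega_{j+1}\cosh(\lambda s_{n,j+1})\leq\Big(1-\frac1\ell\Big)(\Psi_n+\omega)\leq\ell\omega.
\]
The minimizing sign does at least as well.
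\end{proof}

\subsection{Proof of Theorem \ref{short}}\label{sec:short}
In both parts we take $g$ from Lemma \ref{outer}, put $\ell=\lfloor2r\nu^2\rfloor$, and set
\[
V_{l,n}=g_{l-n}f_n(l)\qquad(l\geq n)
\]
for real functions $f_n$ with $f_n(n)=1$. The $r$-th difference of the sequence $(g_je^{\imath\beta j})_j$ is $(h^\beta_j)_j$. So if $f_n(n+j)=\int e^{\imath\beta j}\,d\sigma_n(\beta)$ for a complex measure $\sigma_n$ on $[-\alpha,\alpha]$, then
\begin{equation}\label{mod}
H_{n+j,n}=\int h^\beta_j\,d\sigma_n(\beta).
\end{equation}
In each case $V$ is banded with bounded entries, so a bound on $e$ implies stability.

\subsubsection{Proof of (a)}
Let $\nu_0=C_1r\log^2r$, where $C_1$ is large, and assume $\rho\geq\nu_0$. Take $\nu=\rho/\lfloor\rho/\nu_0\rfloor$. Then $\nu_0\leq\nu\leq2\nu_0$ and $\rho\ZZ\subset\nu\ZZ$. Let $c_n$ be a point of $\nu\ZZ$ nearest to $n$, and put
\[
f_n(l)=\frac{\sinc(\alpha(l-c_n))}{\sinc(\alpha(n-c_n))}.
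\]
The denominator is at least $2/\pi$, and $\sinc(\alpha t)=\frac1{2\alpha}\int_{-\alpha}^\alpha e^{\imath\beta t}\,d\beta$. By \eqref{mod}, $|H_{n+j,n}|\leq b_j:=\frac\pi2\bar h_j$.

Uniformly in $r\geq2$, we have
\[
\log\Gamma=O\Big(\frac{\log C_1}{C_1\log r}\Big),\qquad\log(8\ell)=O(\log C_1\cdot\log r).
\]
Take $C_1$ large in terms of $\mu$. Then $\Gamma\leq2$, and by \eqref{l2} the hypothesis of Lemma \ref{cosh} holds. We obtain a causal one-bit scheme with $\|e\|_\infty\leq2$.

Let $\rho\mid T$. Then $f_n(T)=0$ unless $c_n=T$, and in that case $|T-n|\leq\nu/2\leq\nu_0$. Also $|h^0_j|\leq2$ for all $j$, so $|g_t|\leq2\binom{t+r}r$. Hence
\[
|u_T|\leq\pi\sum_{t\leq\nu_0}|g_t|\leq2\pi\binom{\lfloor\nu_0\rfloor+r+1}{r+1}\leq2\pi\big(e(1+C_1\log^2r)\big)^{r+1}.
\]
This is at most $(C_\mu\log^2r)^r$ for a suitable $C_\mu\geq C_1$.\qed

\subsubsection{Proof of (b)}
Take $\nu=\rho$ and
\[
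f_n(l)=\begin{cases}\sin(\alpha l)/\sin(\alpha n)&\text{if }\rho\nmid n,\\ \sinc(\alpha(l-n))&\text{if }\rho\mid n.\end{cases}
\]
In \eqref{loop}, let $q_n$ be the odd integer for which $e_n\in[-1,1)$. If $\rho\mid T$, then $f_n(T)=0$ for all $n\neq T$. Thus $u_T=e_T\in[-1,1)$, and $q$ is exact.

It remains to bound the letters. For $\rho\nmid n$ we have $|\sin(\alpha n)|\geq2/\rho$. Since $g$ is real, $|h_j^{-\alpha}|=|h_j^\alpha|$. So \eqref{mod} gives
\[
|H_{n+j,n}|\leq\frac\rho2|h^\alpha_j|+\bar h_j\qquad\text{for all }n.
\]
By \eqref{l2} and the Cauchy--Schwarz inequality,
\[
\sum_{l<n}|H_{n,l}|\leq\Big(\frac\rho2+1\Big)\sqrt\ell\,\Gamma\leq\sqrt{2r}\,\rho^2\Gamma\leq r\rho^2\Gamma.
\]
Hence $|q_n|\leq r\rho^2\Gamma+2$. An alphabet of length $2L\leq r\rho^2\Gamma+3\leq2r\rho^2\Gamma$ therefore suffices.\qed

\subsection{Proof of Theorem \ref{lower}}
(a) Let $\eta>r$, and let $X$ consist of the last $d=\eta-r$ rows of $\rho^rA_r$. By \eqref{cic}, each of these rows contains all the coefficients of $(1+z+\dots+z^{\rho-1})^r$. On the arc $z=e^{\imath\theta}$, $|\theta|\leq\pi/\rho$, this polynomial has modulus at least $(2\rho/\pi)^r$. Restricting Parseval's integral to that arc gives
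\[
\|X^\ast c\|_2^2\geq\rho^{-1}(2\rho/\pi)^{2r}\|c\|_2^2\qquad(c\in\RR^d).
\]
The volume of $X[-\mu,\mu]^m$ is $(2\mu)^d$ times the sum of the moduli of the maximal minors of $X$ \cite{Sh}. By the Cauchy--Binet formula, it is at least
\[
(2\mu)^d\sqrt{\det XX^\ast}\geq\big(2\mu\rho^{-1/2}(2\rho/\pi)^r\big)^d.
\]
By \eqref{decerr}, this set is covered by the $(2L)^m$ cubes of side $2^{r+1}B$ centered at the points $Xq$. Thus
\[
(2L)^{\eta\rho}B^{\eta-r}\geq\big(\mu\rho^{-1/2}(\rho/\pi)^r\big)^{\eta-r}.
\]
Take $(\eta-r)$-th roots and let $\eta\to\infty$.

(b) Since $r$ is prime, $(1-z)^{-r}\equiv(1-z^r)^{-1}\pmod r$ as power series. Therefore
\[
(\Delta^{-r}q)_\rho\equiv q_\rho+q_{\rho-r}+q_{\rho-2r}+\cdots\pmod r.
\]
The right side is a sum of $\lceil\rho/r\rceil$ letters, so it takes at most $(2L-1)\lceil\rho/r\rceil+1$ values.

For the constant input $y=c\mathbf{1}$ we have $(\Delta^{-r}y)_\rho=c\binom{\rho+r-1}r$, and $\binom{\rho+r-1}r\geq r^2/2\geq r/\mu$. So, with $|c|\leq\mu$, we can make $(\Delta^{-r}y)_\rho$ equal to any integer $Y\in[-r,r]$ that has the parity of $(\Delta^{-r}\mathbf{1})_\rho$. For such an input $v_\rho=0$, and exactness forces $(\Delta^{-r}q)_\rho=Y$. As $r$ is odd, these $Y$ cover all residues modulo $r$. Hence $(2L-1)\lceil\rho/r\rceil+1\geq r$.\qed

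\subsection{Proof of the Corollaries}
\begin{proof}[Proof of Corollary \ref{frames}]
(a) The second inclusion is clear. If $y\in[-\mu,\mu]^m$ and $A_ry\in\mathscr{L}$, then \eqref{class} and \eqref{decerr} show that $0\in\mathscr{C}_{j\rho}(y)$ for all $j$. Theorem \ref{main} with $\tau_j=0$ gives a one-bit $q$ with $A_rq=A_ry$.

(b) The exact scheme has $\|D_\rho u\|_\infty\leq1$, and it has $D_\rho u=0$ when $A_rEx\in\mathscr{L}$. Apply \eqref{err}.

(c) We use triangular dither \cite{GS} to choose the targets. Let $\xi_1,\dots,\xi_\eta$ be independent, each a sum of two independent variables uniform on $[-1,1]$. Let $\tau_j$ be the element of $\mathscr{C}_{j\rho}(Ex)$ in $[\xi_j-1,\xi_j+1)$, so that $|\tau_j|\leq3$. The classes $\mathscr{C}_{j\rho}(Ex)$ are deterministic, and hence the $\tau_j$ are independent.

Each element $c$ of the class is chosen with probability $2\varphi(c)$, where $\varphi$ is the density of a sum of three such uniform variables. Its characteristic function $\sinc^3$ has triple zeros at the nonzero multiples of $\pi$. Poisson summation therefore gives
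\[
\EE\tau_j=\int t\varphi(t)\,dt=0,\qquad\EE\tau_j^2=\int t^2\varphi(t)\,dt=1.
\]
Theorem \ref{main} yields a one-bit $q$ with $D_\rho u=\tau$. By \eqref{err}, $x-Fq=\Theta\tau$, and both identities follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
Theorem \ref{lower}(a) with $B=1$ and Theorem \ref{short}(b) give
\[
r\log_2\frac\rho\pi+\log_2\frac\mu{\sqrt\rho}\ \leq\ \rho\log_2(2L)\ \leq\ r\log_2(8\rho)+\rho\log_2(2r\rho^2).
\]
The last term equals $\rho\log_2(2r/\rho)+3\rho\log_2\rho$, which is $o(r\log\rho)$ under the hypotheses. Both sides are thus $(1+o(1))r\log_2\rho$.
\end{proof}

\end{document}
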